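# Learning Index Models under Arbitrary Input Distributions: The Threshold Degree Sets the Sample Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Index models, whose regression function depends on a few linear projections of the input, are a standard setting for asking how much data an efficient learner needs. Sharp answers are known for Gaussian and other symmetric inputs, but for arbitrary inputs they have been confined to monotone links. In this paper, we study single-index and multi-index models under an arbitrary unknown input distribution on $\mathbb R^d$, assuming only that the index is bounded. We show that the governing quantity is the threshold degree $k$ of the link, the least degree of polynomials that separate its level sets. A two-step algorithm attains any fixed accuracy in polynomial time from $O(d^{\max\{1,k/2\}}\log d)$ samples, where polynomial lifting uses order $d^k$. In particular, unknown unimodal links need only nearly linearly many samples. We prove a matching lower bound against low-degree tests for every family of links closed under monotone output transformations. For links with $k$ monotone pieces, the exponent is optimal among all polynomial-time learners under the noisy $k$-XOR conjecture. Three examples illustrate the results.

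## 1 Introduction

In an index model, the conditional mean of the output is $f(Wx)$, where the matrix $W$ has few rows and the function $f$ is called the link. Generalized linear models, phase retrieval, regression with hidden signs and narrow neural networks all have this form. At a fixed accuracy, about $d$ samples suffice for such a model in dimension $d$. The fitting problem is nonconvex, however, and the central question is how many samples are needed in polynomial time.

This question has been approached from several directions.

*i) Gaussian inputs.* The information exponent of Ben Arous et al. (2021) governs stochastic gradient descent. The generative exponent $k$ of Damian et al. (2024) gives sample complexity $d^{\max\{1,k/2\}}$, with matching statistical query and low-degree lower bounds. Damian et al. (2025) extend this to several indices.

*ii) Other structured inputs.* Joshi et al. (2025) treat spherically symmetric distributions. Diakonikolas et al. (2026) give noise-tolerant learners under log-concave distributions.

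*iii) Monotone links.* The Isotron and its successors learn an unknown monotone Lipschitz link under any bounded input distribution (Kalai and Sastry, 2009; Kakade et al., 2011).

*iv) Lifting and boosting.* Polynomial threshold functions of degree $k$ are halfspaces in about $d^k$ monomials (cf. Klivans and Servedio, 2004). Functions whose level sets are halfspaces can be learned by boosting (Kalai, 2007). Together these ideas handle many nonmonotone links with order $d^k$ samples.

These results leave three gaps. Firstly, the sharp exponents are defined through harmonic analysis for a particular input law, and have no meaning when that law is unknown. Secondly, the distribution-free bound $d^k$ is the square of the Gaussian one. We know of no nearly linear bound even for an unknown unimodal link. Thirdly, it has not been known which property of a link determines its distribution-free exponent.

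This paper addresses all three. Our contributions are the following.

- We give a polynomial-time algorithm that learns every compact family of links of threshold degree $k$ from $O(d^{\max\{1,k/2\}}\log d)$ samples. It works for every input distribution and every $W$ with bounded index.
- We construct a semidefinite relaxation of products of $k$ bounded affine functions. On any $n$ points, its Rademacher complexity is $O(\sqrt{d^{\max\{1,k/2\}}\log d/n})$. The main difficulty is odd $k$.
- We prove matching lower bounds. As a consequence, threshold degree at most two characterizes the individual links that have no computational gap, in the low-degree sense.

The closest precedents for the relaxation concern sparse inputs. Barak and Moitra (2016) bound the Rademacher complexity of a relaxation for tensor completion under uniform sampling. Abascal et al. (2021) and Hsieh et al. (2023) refute XOR instances on arbitrary hypergraphs with about $d^{k/2}$ constraints. For odd $k$ they decompose the hypergraph, a step with no evident analogue for dense real vectors. Our proof needs no decomposition.

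Section 2 sets out the model and the algorithm, and Section 3 states the theorems. Section 4 contains the proofs, Section 5 the examples, and Section 6 some remaining questions.

## 2 Problem Formulation

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\otimes$ for the Kronecker product, and $\preceq$ for the semidefinite order. The $i$th column of a matrix $B$ is $B_i$. For a multi-index $\alpha$, the monomial $v^\alpha$ has degree $|\alpha|$. Rademacher signs are independent and uniform on $\{\pm1\}$. Running time counts real arithmetic operations. We put
$$N_k=k\,(d+1)^{\max\{1,k/2\}}\log(d+1).$$

### 2.2 Model Description

We observe independent copies of $(x,y)\in\mathbb R^d\times[0,1]$ satisfying
$$\mathbb E[y\mid x]=f(Wx).\tag{1}$$
The law of $x$, the matrix $W\in\mathbb R^{r\times d}$ and the link $f$ are unknown. The risk of a predictor $h$ is
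$$\mathcal R(h)=\mathbb E_x\big(h(x)-f(Wx)\big)^2 .$$

**Assumption 1.** The index $v=Wx$ lies in $[-1,1]^r$ almost surely.

**Assumption 2.** The link belongs to a family $\mathcal F$ of continuous functions $[-1,1]^r\to[0,1]$ that is compact in the uniform norm and does not depend on $d$.

**Remark 1.** The input need not have a density, any symmetry, or finite moments, and $\|W\|$ is unrestricted. Under such conditions $W$ may be unidentifiable, so the goal is prediction.

**Definition 1.** The *threshold degree* $\deg(f)$ is the least integer $k\ge1$ with the following property. For all $\theta_1<\theta_2$, some polynomial of degree at most $k$ is negative on $\{f\le\theta_1\}$ and positive on $\{f\ge\theta_2\}$. It is infinite if no such $k$ exists. We set $\deg(\mathcal F)=\sup_{f\in\mathcal F}\deg(f)$.

This applies the notion of Minsky and Papert (1969) to all level sets at once.

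An *output transformation* is a nondecreasing $1$-Lipschitz map $\psi:[0,1]\to[0,1]$. Clearly $\deg(\psi\circ f)\le\deg(f)$. Hence closing $\mathcal F$ under output transformations preserves both its degree and its compactness.

For $r=1$ and $L\ge1$, let $\mathcal F_{k,L}$ consist of the $L$-Lipschitz links that are monotone on each of at most $k$ consecutive intervals covering $[-1,1]$. The cases $k=1$ and $k=2$ contain the monotone and the unimodal links, respectively.

### 2.3 Learning Algorithm

First, we define a convex set containing the values of all low-degree monomials in the unknown index. Let $\mathcal A,\mathcal B\subseteq\mathbb R^n$ be nonzero subspaces, and let $\mathcal S$ be the space of symmetric matrices with columns in $\mathcal B$. Let $\mathcal K_0(\mathcal A,\mathcal B)$ be the set of $q\in\mathbb R^n$ for which there are a square-integrable random pair $(a,B)\in\mathcal A\times\mathcal S$ and a fixed $S\in\mathcal S$ such that, for all $i,j$,
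$$q_i=\widetilde{\mathbb E}[a_iB_{ii}],\qquad \widetilde{\mathbb E}[a_i^2]\le1,\qquad S_{ii}\le1,\tag{2a}$$
$$\widetilde{\mathbb E}[B_{ii}B_{jj}]=\widetilde{\mathbb E}[B_{ij}^2],\tag{2b}$$
$$\widetilde{\mathbb E}[B_iB_i^\top]\preceq S.\tag{2c}$$
Here $\widetilde{\mathbb E}$ averages over $(a,B)$ only. The constraints are linear equalities and matrix inequalities in $S$ and the second-moment matrix of $(a,B)$. Every positive semidefinite matrix on $\mathcal A\times\mathcal S$ is such a moment matrix. Thus $\mathcal K_0$ is convex and is described by a semidefinite program. It is also symmetric, since $a$ may be replaced by $-a$.

Given points $x_1,\dots,x_n$, put $s=\lfloor k/2\rfloor$. Let $\mathcal A$ and $\mathcal B$ be the spaces of value vectors $(p(x_i))_{i\le n}$ of polynomials $p$ of degree at most $k-2s$ and $s$, respectively. Define
$$\mathcal K(x_1,\dots,x_n)=2\mathcal K_0(\mathcal A,\mathcal B)\cap[-1,1]^n.$$

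Second, an element of $\mathcal K$ has values only at the listed points. To predict at a new point, we insert it at a random position among unlabeled points. Passing from certified Rademacher bounds to improper learning is in the spirit of Kothari and Livni (2018).

Third, we fit residuals separately on each level set of the current predictor. This is the boosting scheme used for multicalibration (Hébert-Johnson et al., 2018; Globus-Harris et al., 2023; see also Kalai, 2007).

---

**Algorithm 1: Two-step learning algorithm**

**Input:** Integers $k,T\ge1$, and $T$ batches of $2m$ samples, where $m=\lceil240^2N_kT^3\rceil$.

Set $h_1\equiv0$. For $t=1,\dots,T$, let $(x_i,y_i)_{i\le2m}$ be batch $t$ and draw $\iota_t$ uniformly from $\{m+1,\dots,2m\}$. Define $h_{t+1}$ at a query $x$ as follows.

**Step 1: Direction.** Put $c=h_t(x)$ and $g_i=\mathbb 1\{h_t(x_i)=c\}(y_i-c)$ for $i\le m$. Replace $x_{\iota_t}$ by $x$. With a fixed deterministic solver, find $\hat q\in\mathcal K(x_1,\dots,x_{2m})$ that maximizes $\sum_{i\le m}g_iq_i$ to within $1$. Set $u_t(x)=\hat q_{\iota_t}$.

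**Step 2: Scalar update.** Let $h_{t+1}(x)$ be the point of $\{0,1/T,\dots,1\}$ nearest to $h_t(x)+u_t(x)/\sqrt T$.

**Output:** $\hat h=T^{-1}\sum_{t=1}^Th_t$.

---

Training consists of computing and storing $h_t$ on the labeled half of batch $t$, for each $t$. This takes at most $mT^2$ calls to the solver. A prediction then takes at most $T$ calls.

## 3 Main Results

We state the upper bounds first and then the lower bounds. For $\varepsilon\in(0,1)$, define
$$\gamma=\inf\Big\{\max_{|\alpha|\le k}\big|\mathrm{Cov}_\pi(f(v),v^\alpha)\big|\ :\ f\in\mathcal F,\ \mathrm{Var}_\pi f\ge\varepsilon/2\Big\},\tag{3}$$
where $\pi$ ranges over probability measures on $[-1,1]^r$. If the set is empty, put $\gamma=1$. In all cases $\gamma\le1$, and $\gamma$ does not depend on $d$.

**Theorem 1.** *Suppose that Assumptions 1–2 hold and $\deg(\mathcal F)\le k<\infty$. Then $\gamma>0$, and Algorithm 1 with any $T\ge(12/(\varepsilon\gamma))^2$ satisfies*
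$$\mathbb E\,\mathcal R(\hat h)\le\varepsilon .$$
*It uses $O(N_kT^4)$ samples, which is $O(d^{\max\{1,k/2\}}\log d)$ for fixed $\mathcal F$, $k$ and $\varepsilon$. Training and prediction take time polynomial in the sample size.*

For a single index the constants are explicit.

**Theorem 2.** *Under Assumption 1, Algorithm 1 learns $\mathcal F_{k,L}$ to expected risk $\varepsilon$ from*
$$C_k\,L^{8k}\,\varepsilon^{-4k-12}\,d^{\max\{1,k/2\}}\log(d+1)$$
*samples, in time polynomial in this number. The constant $C_k$ depends only on $k$.*

**Remark 2.** Theorem 2 also covers a sub-Gaussian index with a link defined on $\mathbb R$. Conditioning on $|Wx|\le R$ changes the law of $M$ samples by $O(Me^{-cR^2})$ in total variation, and rescaling multiplies $L$ by $R$. The cost is polylogarithmic. We have not optimized the powers of $L$ and $\varepsilon$.

For the general lower bound we use the low-degree framework (cf. Kunisky et al., 2019). Given two laws $P_0,P_1$ of $M$ samples, let
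$$\mathrm{Adv}_\Lambda=\sup_F\frac{\mathbb E_{P_1}F-\mathbb E_{P_0}F}{\sqrt{\mathrm{Var}_{P_0}F}}.$$
Here $F$ depends arbitrarily on the labels and is a polynomial of total degree at most $\Lambda$ in the inputs.

**Theorem 3.** *Let $f:[-1,1]^r\to[0,1]$ be continuous with $\deg(f)\ge k\ge3$. There are an output transformation $\psi$, equal to the identity if $k=3$, and a constant $\varepsilon_0>0$ with the following property. For all large $d$ there are a null model $P_0$ and a mixture $P_1$ of models (1), all having link $\psi\circ f$ and satisfying Assumption 1, such that:*

*(i) any learner for these models with expected risk at most $\varepsilon_0$ yields, with $O(1)$ further samples and predictions, a test whose error is at most $1/4$ under both $P_0$ and $P_1$;*

*(ii) $\mathrm{Adv}_\Lambda\to0$ as $d\to\infty$ whenever $M=o\big((d/\Lambda)^{k/2}\big)$.*

**Remark 3.** Every nonconstant link needs $\Omega(d)$ samples at a small fixed risk. To see this, take $x$ uniform on the coordinate vectors, and draw the columns of $W$ independently from two points at which $f$ differs. With $d/2$ samples, half of the columns are unseen.

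Taking $\Lambda$ polylogarithmic, Theorems 1 and 3 therefore give two characterizations, with lower bounds in the low-degree sense.

1. Suppose $\mathcal F$ contains a nonconstant link and is closed under output transformations. Then its sample exponent is exactly $\max\{1,\deg(\mathcal F)/2\}$. If the degree is infinite, no single exponent works for all accuracies.
2. A single known link is learnable from nearly linearly many samples under all input distributions if and only if $\deg(f)\le2$. Otherwise its exponent is at least $3/2$.

For piecewise monotone links, a standard conjecture gives a lower bound against all efficient algorithms. In the *noisy $k$-XOR problem*, each sample is a uniform $k$-subset $J\subseteq\{1,\dots,d\}$ together with a sign. Under the null the signs are uniform and independent. Under the alternative the sign is $\prod_{j\in J}\zeta_j$, flipped with probability $1/4$, for a uniform secret $\zeta\in\{\pm1\}^d$.

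The conjecture states that, for $k\ge3$ and $\delta>0$, no polynomial-time test using $O(d^{k/2-\delta})$ samples has both errors at most $1/4$ for all large $d$ (cf. Feige, 2002; Alekhnovich, 2003).

**Theorem 4.** *Let $k\ge3$ and $\delta>0$. Under the noisy $k$-XOR conjecture, no polynomial-time algorithm learns $\mathcal F_{k,k}$ to expected risk $1/160$ from $O(d^{k/2-\delta})$ samples in all models satisfying Assumption 1. The predictor may be any efficiently computable function.*

## 4 Proofs of the Main Results

### 4.1 Complexity of the Relaxation

We use three known facts.

**Lemma 1.** *Let $\sigma_i$ be Rademacher signs.*

*(i) (Kiefer and Wolfowitz, 1960.) If $z_1,\dots,z_n$ span $\mathbb R^D$, there are probability weights $\omega$ with $z_i^\top(\sum_j\omega_jz_jz_j^\top)^{-1}z_i\le D$ for all $i$.*

*(ii) (Oliveira, 2010; Tropp, 2012.) For fixed symmetric $p\times p$ matrices $A_i$ and $\lambda>0$,*
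$$\mathbb E\operatorname{tr}\exp\Big(\lambda\sum_i\sigma_iA_i-\frac{\lambda^2}2\sum_iA_i^2\Big)\le p .$$

*(iii) (Tropp, 2015, Theorem 4.1.1.) If the $p_1\times p_2$ matrices $G_i$ satisfy $\|\sum G_iG_i^\top\|\le V$ and $\|\sum G_i^\top G_i\|\le V$, then $\mathbb E\|\sum\sigma_iG_i\|\le\sqrt{2V\log(p_1+p_2)}$.*

Part (ii) follows by iterating Lieb's inequality in the form $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}$ and using $\log\cosh(\lambda A)\preceq\lambda^2A^2/2$.

The next lemma is the main technical step. It begins with the Cauchy–Schwarz argument familiar from refuting XOR instances of odd arity (cf. Allen et al., 2015). The variance term of Lemma 1(ii) is then evaluated at the feasible point, where constraint (2c) controls it.

**Lemma 2.** *Let $\dim\mathcal A=D_0$, $\dim\mathcal B=D$ and $\ell=\log(2D_0D^2)$. For every fixed $c\in[-1,1]^n$,*
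$$\mathbb E_\sigma\sup_{q\in\mathcal K_0}\sum_i\sigma_ic_iq_i\le\sqrt{2nD_0+46\,nD\sqrt{D_0}\,\ell}.$$

*Proof. Step 1: coordinates.* Apply Lemma 1(i) to the rows of a basis matrix of $\mathcal B$. Average the resulting weights with the uniform weights, and change basis. This gives probability weights $\omega_i\ge1/(2n)$ and a basis matrix $Z$ with rows $z_i^\top$ such that
$$\sum_i\omega_iz_iz_i^\top=I,\qquad\|z_i\|^2\le2D,\qquad\sum_iz_iz_i^\top\preceq2nI.\tag{4}$$
Do the same for $\mathcal A$, with its own weights, to obtain vectors $\varphi_i\in\mathbb R^{D_0}$. Put $p_i=c_i\varphi_i$, so that
$$\|p_i\|^2\le2D_0,\qquad\sum_ip_ip_i^\top\preceq2nI.\tag{5}$$

Consider a feasible $(a,B,S)$. Write $a_i=\varphi_i^\top\bar a$ and $B=Z\beta Z^\top$ with $\beta$ symmetric. Since $\|\bar a\|^2$ is a weighted average of the $a_i^2$, we have $\widetilde{\mathbb E}\|\bar a\|^2\le1$.

Set $Y_{ij}=\widetilde{\mathbb E}B_{ij}^2$. By (2a) and (2c), $Y_{ij}\le S_{jj}\le1$. Hence $\Xi=\widetilde{\mathbb E}[\operatorname{vec}\beta\,(\operatorname{vec}\beta)^\top]$ satisfies
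$$\operatorname{tr}\Xi=\sum_{i,j}\omega_i\omega_jY_{ij}\le1.$$

Let $\Omega=\operatorname{diag}(\omega)$ and $\bar S=Z^\top\Omega S\Omega Z$. We have $\beta z_i=Z^\top\Omega B_i$, and $\Omega^{1/2}Z$ has orthonormal columns. Therefore
$$\widetilde{\mathbb E}\big[(\beta z_i)(\beta z_i)^\top\big]\preceq\bar S\ \text{ for all }i,\qquad\operatorname{tr}\bar S\le\operatorname{tr}(\Omega S)\le1.\tag{6}$$

*Step 2: squaring and decoupling.* Put $K_{ij}=p_i^\top p_j$. By Cauchy–Schwarz, (2b) and (5),
$$\Big(\sum_i\sigma_ic_iq_i\Big)^2\le\widetilde{\mathbb E}\Big\|\sum_i\sigma_iB_{ii}p_i\Big\|^2\le2nD_0+\sum_{i\ne j}\sigma_i\sigma_jK_{ij}Y_{ij}.\tag{7}$$
For $\mathcal I\subseteq\{1,\dots,n\}$, define
$$\Gamma_{\mathcal I}=\sup\sum_{i\in\mathcal I,\,j\notin\mathcal I}\sigma_i\sigma_jK_{ij}Y_{ij},$$
where the supremum is over feasible points. A uniformly random $\mathcal I$ selects each ordered pair $i\neq j$ with probability $1/4$. Hence the last sum in (7) is at most $4\mathbb E_{\mathcal I}\Gamma_{\mathcal I}$. We now bound $\mathbb E_\sigma\Gamma_{\mathcal I}$ for a fixed $\mathcal I$.

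*Step 3: the signs inside $\mathcal I$.* Condition on $(\sigma_j)_{j\notin\mathcal I}$. For $i\in\mathcal I$, set
$$G=\sum_{j\notin\mathcal I}\sigma_j(p_j\otimes z_j)z_j^\top,\qquad Q_i=(p_i^\top\otimes I)G=\sum_{j\notin\mathcal I}\sigma_jK_{ij}z_jz_j^\top,$$
and let $A_i=z_iz_i^\top\otimes Q_i$. Since $B_{ij}=(z_i\otimes z_j)^\top\operatorname{vec}\beta$,
$$\Gamma_{\mathcal I}=\sup\sum_{i\in\mathcal I}\sigma_i\operatorname{tr}(\Xi A_i).$$
By (4) and (6),
$$\operatorname{tr}(\Xi A_i^2)=\|z_i\|^2\,\widetilde{\mathbb E}\|Q_i\beta z_i\|^2\le2D\operatorname{tr}(\bar SQ_i^2).$$
The matrix $\bar S$ is the same for all $i$. Moreover, (5) gives
$$\sum_{i\in\mathcal I}Q_i^2=G^\top\Big(\sum_{i\in\mathcal I}p_ip_i^\top\otimes I\Big)G\preceq2nG^\top G.$$
Thus every feasible point satisfies
$$\sum_{i\in\mathcal I}\operatorname{tr}(\Xi A_i^2)\le4nD\|G\|^2.\tag{8}$$

Let $X=\lambda\sum\sigma_iA_i-\frac{\lambda^2}2\sum A_i^2$. As $\Xi\succeq0$ and $\operatorname{tr}\Xi\le1$, we have $\operatorname{tr}(\Xi X)\le\log(1+\operatorname{tr}e^X)$. Together with (8), this gives
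$$\Gamma_{\mathcal I}\le\lambda^{-1}\log(1+\operatorname{tr}e^X)+2\lambda nD\|G\|^2.$$
By Jensen's inequality and Lemma 1(ii), the logarithm has conditional mean at most $\log(1+D^2)\le\ell$. The parameter $\lambda$ may depend on $G$. Optimizing it yields
$$\mathbb E\big[\Gamma_{\mathcal I}\mid(\sigma_j)_{j\notin\mathcal I}\big]\le\sqrt{8nD\ell}\,\|G\|.$$

*Step 4: the signs outside $\mathcal I$.* The two variance matrices of the series $G$ are
$$\sum_{j\notin\mathcal I}\|p_j\|^2\|z_j\|^2z_jz_j^\top\qquad\text{and}\qquad\sum_{j\notin\mathcal I}\|z_j\|^2\,p_jp_j^\top\otimes z_jz_j^\top.$$
Both have norm at most $8nD_0D$, by (4) and $p_jp_j^\top\preceq2D_0I$. Lemma 1(iii) gives $\mathbb E\|G\|\le4\sqrt{nD_0D\ell}$.

Hence $4\,\mathbb E\Gamma_{\mathcal I}\le46\,nD\sqrt{D_0}\,\ell$. Substituting in (7) and applying Jensen's inequality completes the proof. ∎

For the polynomial spaces of Section 2.3, $D\le(d+1)^s$ and $D_0\le(d+1)^{k-2s}$. Thus $D\sqrt{D_0}\le(d+1)^{k/2}$ and $\ell\le2k\log(d+1)$. For all points $x_1,\dots,x_n$ and all $c\in[-1,1]^n$, it follows that
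$$\mathbb E_\sigma\sup_{q\in\mathcal K}\sum_i\sigma_ic_iq_i\le20\sqrt{nN_k}.\tag{9}$$

**Lemma 3.** *Fix a function $g(x,y)\in[-1,1]$. Let $u$ be the function computed as in Step 1 of Algorithm 1, from a fresh batch and with $g_i=g(x_i,y_i)$. Under Assumption 1,*
$$\mathbb E[g(x,y)u(x)]\ge\max_{|\alpha|\le k}\big|\mathbb E[g(x,y)v^\alpha]\big|-60\sqrt{N_k/m}.$$
*The first expectation is over the batch, the position $\iota$ and an independent pair $(x,y)$.*

*Proof.* Let $p(x)=\pm(Wx)^\alpha$ attain the maximum. Split its factors into groups of degrees at most $k-2s$, $s$ and $s$. This gives $p(x_i)=a_ib_i'b_i''$ with $a\in\mathcal A$ and $b',b''\in\mathcal B$, all bounded by $1$ almost surely.

For any $b\in\mathcal B\cap[-1,1]^{2m}$, the deterministic choice $B=S=bb^\top$ satisfies (2). Hence $(a_ib_i^2)_i\in\mathcal K_0$. Now
$$b_i'b_i''=\Big(\frac{b_i'+b_i''}2\Big)^2-\Big(\frac{b_i'-b_i''}2\Big)^2,$$
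and $\mathcal K_0$ is convex and symmetric, so $(p(x_i))_i\in\mathcal K$.

Let $\hat q$ be the solver's output on the unmodified batch. It follows that
$$\mathbb E\sum_{i\le m}g_i\hat q_i\ge m\,\mathbb E[gp]-1.$$
The solver uses neither $\iota$ nor the last $m$ labels. Replacing sample $\iota$ by $(x,y)$ does not change the law of the batch. Defining $g_i=g(x_i,y_i)$ also for $i>m$, we obtain
$$m\,\mathbb E[gu]=\mathbb E\sum_{i>m}g_i\hat q_i .$$

Permuting the points permutes the coordinates of $\mathcal K$. We may therefore swap samples $i$ and $m+i$ independently at random. This gives
$$\mathbb E\sum_{i\le m}(g_i\hat q_i-g_{m+i}\hat q_{m+i})\le\mathbb E\sup_{q\in\mathcal K}\sum_{i\le m}\sigma_i(g_iq_i-g_{m+i}q_{m+i})\le40\sqrt{2mN_k},$$
where the last step applies (9) to each half. Combining the three displays proves the lemma. ∎

### 4.2 Proofs of Theorems 1 and 2

**Lemma 4.** *(i) If $\mathcal F$ is compact and $\deg(\mathcal F)\le k$, then $\gamma>0$.*

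*(ii) For $\mathcal F_{k,L}$, the threshold degree is at most $k$ and $\gamma\ge(\varepsilon/2)^{(k+1)/2}(2L)^{-k}$.*

*Proof.* (i) Suppose $\gamma=0$. By compactness of $\mathcal F$ and weak compactness of probability measures on the cube, there are $f\in\mathcal F$ and $\pi$ with $\mathrm{Var}_\pi f>0$ for which all covariances in (3) vanish.

Put $\theta=\mathbb E_\pi f$ and $\Phi(v)=(v^\alpha)_{|\alpha|\le k}$. The measures $(f-\theta)_+\pi$ and $(f-\theta)_-\pi$ have the same positive mass. After normalization they give $\Phi$ the same mean.

In finite dimension, the mean of a random vector lies in the convex hull of any set containing it almost surely. This common mean is thus a finite convex combination of values of $\Phi$ on $\{f>\theta\}$, and also of values on $\{f<\theta\}$. The finitely many points involved lie in $\{f\ge\theta_2\}$ and $\{f\le\theta_1\}$ for some $\theta_1<\theta_2$. A separating polynomial would be a linear functional that is both positive and negative at the common mean, a contradiction.

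(ii) Fix $f$ and a level $\theta$. Along increasing points at which $f-\theta$ strictly alternates in sign, the increments of $f$ alternate too, and each increment requires a new monotone piece. So $f-\theta$ has $j\le k$ sign changes.

By continuity there are zeros $t_1,\dots,t_j$ of $f-\theta$ such that $p(v)=\pm\prod_i(v-t_i)$ has the sign of $f(v)-\theta$ wherever the latter is nonzero. This proves the degree bound.

Since $|v-t_i|\ge|f(v)-\theta|/L$, taking $\theta=\mathbb E_\pi f$ gives
$$\mathrm{Cov}_\pi(f,p)\ge L^{-k}\,\mathbb E_\pi|f-\theta|^{k+1}\ge L^{-k}(\mathrm{Var}_\pi f)^{(k+1)/2}.$$
The absolute values of the coefficients of $p$ sum to at most $2^k$, and the bound on $\gamma$ follows. ∎

*Proof of Theorem 1.* For a predictor $h$ with values in $\{0,1/T,\dots,1\}$, define
$$\delta_c=\max_{|\alpha|\le k}\big|\mathbb E[(f(v)-c)v^\alpha\mid h(x)=c]\big|,\qquad\Delta(h)=\sum_c\mathbb P(h(x)=c)\,\delta_c,$$
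omitting values of probability zero.

Conditionally on $h(x)=c$, the mean of $f(v)$ is within $\delta_c\le1$ of $c$. Every covariance in (3) is then at most $2\delta_c$ in absolute value. So either the conditional variance of $f(v)$ is below $\varepsilon/2$, or $2\delta_c/\gamma\ge1$. In both cases the conditional risk is at most $\varepsilon/2+2\delta_c/\gamma+\delta_c$. Therefore
$$\mathcal R(h)\le\varepsilon/2+3\Delta(h)/\gamma.\tag{10}$$

In Step 2, clipping to $[0,1]$ cannot increase the squared error, and rounding adds at most $1/T$. By (1) and $|u_t|\le1$,
$$\mathcal R(h_{t+1})\le\mathcal R(h_t)-\frac2{\sqrt T}\,\mathbb E_{x,y}\big[(y-h_t(x))u_t(x)\big]+\frac2T.\tag{11}$$

Condition on the earlier rounds. Apply Lemma 3 to $g=\mathbb 1\{h_t(x)=c\}(y-c)$ for each of the $T+1$ grid values $c$, and sum. The correlation in (11) then has conditional mean at least
$$\Delta(h_t)-60(T+1)\sqrt{N_k/m}\ge\Delta(h_t)-\frac1{2\sqrt T}.$$
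Summing (11) over $t$ and using $0\le\mathcal R\le1$ gives
$$\frac1T\sum_{t=1}^T\mathbb E\Delta(h_t)\le\frac2{\sqrt T}.$$
By convexity of $\mathcal R$, (10) and Lemma 4(i),
$$\mathbb E\mathcal R(\hat h)\le\frac\varepsilon2+\frac6{\gamma\sqrt T}\le\varepsilon.$$

It remains to check that Step 1 takes polynomial time. The value space of polynomials of degree at most $j$ is the column space of the matrix $((1+x_i^\top x_{i'})^j)_{i,i'}$. Hence orthonormal bases of $\mathcal A$ and $\mathcal B$ are computable. In these bases the program has polynomial size and a polynomially bounded feasible set.

Let $\Pi_{\mathcal A},\Pi_{\mathcal B}$ be the orthogonal projections, and let $\eta,\eta'$ be independent standard Gaussian vectors. Take
$$a=\tfrac12\Pi_{\mathcal A}\eta,\qquad b=\tfrac13\Pi_{\mathcal B}\eta',\qquad B=bb^\top,\qquad S=\tfrac12\Pi_{\mathcal B}.$$
Then $q=0$, (2b) holds, and $\widetilde{\mathbb E}[B_iB_i^\top]\preceq\Pi_{\mathcal B}/27$. The moment matrix on $\mathcal A\times\mathcal S$ is at least $(2/81)I$. All inequalities therefore hold with constant slack on the relevant spaces. After eliminating the equalities, the ellipsoid method finds a feasible point of the required accuracy in polynomial time. ∎

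*Proof of Theorem 2.* The preceding proof uses compactness only to obtain $\gamma>0$. By Lemma 4(ii), we may take $T=O_k(L^{2k}\varepsilon^{-k-3})$. The sample size is $2mT=O(N_kT^4)$. ∎

### 4.3 Proofs of Theorems 3 and 4

**Lemma 5.** *Under the null, let $y\sim\mathrm{Bernoulli}(\theta)$ be independent of $x$. Under the alternative, let the data come from a mixture of models, each satisfying $\mathbb E(\mathbb E[y\mid x]-\theta)^2=\tau>0$. A learner with expected risk at most $\tau/10$ on these models gives a test with both errors at most $1/4$, using $O(\tau^{-2})$ further samples.*

*Proof.* Clip the predictor $h$ to $[0,1]$, and consider $\mathbb E[(y-\theta)^2-(y-h(x))^2]$. Under the null it is nonpositive. Under the alternative it equals $\tau-\mathcal R(h)$, which is at least $\tau/2$ with probability at least $4/5$ by Markov's inequality. Estimate it on fresh samples with error below $\tau/4$ and failure probability at most $1/20$, and compare the estimate with $\tau/4$. ∎

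The construction below hides a moment-matching law in a random subspace, following Diakonikolas et al. (2017). Obtaining hard instances by duality from polynomial degree also appears in Sherstov (2011) and Diakonikolas et al. (2021).

**Lemma 6.** *Suppose $\deg(f)\ge k\ge3$. There are an output transformation $\psi$, equal to the identity if $k=3$, a level $\theta\in(0,1)$, and a probability density $\pi$ on $[-1,1]^r$ such that $\chi=\psi\circ f-\theta$ satisfies the following.*

*(a) $\mathbb E_\pi\chi^2>0$, and $\mathbb E_\pi[\chi p]=0$ for every polynomial $p$ of degree less than $k$.*

*(b) The moments of $\pi$ of degree less than $k$ are those of a nondegenerate Gaussian.*

*Proof.* For some $\theta_1<\theta_2$, no polynomial of degree less than $k$ separates the compact sets $\{f\le\theta_1\}$ and $\{f\ge\theta_2\}$. Both sets are therefore nonempty. By strict separation of compact convex sets, their images under $v\mapsto(v^\alpha)_{|\alpha|<k}$ have intersecting convex hulls. So the two sets carry finitely supported probability measures $\pi_-$ and $\pi_+$ with equal moments of degree less than $k$.

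Put $\theta=(\theta_1+\theta_2)/2$ and $\rho=(\theta_2-\theta_1)/4$. If $k=3$, let $\psi$ be the identity. Otherwise let
$$\psi(t)=\theta+\operatorname{sign}(t-\theta)\,(|t-\theta|-\rho)_+ .$$

For a law $\nu$ on the cube, let $\nu^\delta$ be the law of $(1-\delta)v+\delta v'$, where $v\sim\nu$ and $v'$ is independent and uniform on the cube. The laws $\pi_\pm^\delta$ have densities, and their moments of degree less than $k$ still agree. For small $\delta$, continuity gives $\pm\chi\ge\rho/2$ on their respective supports.

Let $\pi_0$ be the probability law proportional to $(\pi_+^\delta+\pi_-^\delta)/|\chi|$. Then $\chi\pi_0$ is proportional to $\pi_+^\delta-\pi_-^\delta$, so $\pi_0$ satisfies (a). If $k=3$, take $\pi=\pi_0$, since (b) then concerns only the mean and covariance.

Suppose $k>3$. By the intermediate value theorem, $\chi$ vanishes on an open ball inside the cube. Choose a spherical Gaussian so concentrated that its product Gauss–Hermite rule, with $k$ nodes per axis, has all its nodes in that ball. The rule has positive weights and is exact in degrees less than $k$. Write $e_j$ for the point masses at the nodes. We seek
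$$\pi=\delta\pi_0+\sum_j\lambda_je_j^\delta$$
with the Gaussian moments in degrees $0,\dots,k-1$.

This is a linear system in $\lambda$. In the limit $\delta\to0$, the quadrature weights solve it. The limiting matrix has full row rank, because no nonzero polynomial of degree less than $k$ vanishes on the grid. Hence there is a positive solution for small $\delta$. Since $\chi$ vanishes on the support of every $e_j^\delta$, property (a) is retained. ∎

*Proof of Theorem 3.* Let $v\sim\pi$, and write $v=\mu+A\xi$, where $\xi$ is bounded, centered and has identity covariance. Let $\eta\sim N(0,I_{d-1})$ be independent of $v$.

Under $P_1$, draw once a uniformly random $U\in\mathbb R^{(d-1)\times r}$ with orthonormal columns. Generate each sample as
$$x=\big(1,\ U\xi+(I-UU^\top)\eta\big),\qquad y\sim\mathrm{Bernoulli}\big(\psi(f(v))\big).$$
With $W=(\mu,\ AU^\top)$ we have $Wx=v$, so (1) and Assumption 1 hold.

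Under $P_0$, let $x=(1,\eta)$ and let $y\sim\mathrm{Bernoulli}(\theta)$ be independent of $x$. Lemma 5 gives (i) with $\varepsilon_0=\mathbb E_\pi\chi^2/10$.

For (ii), let $\mathrm h_\alpha$ be the orthonormal Hermite polynomials. Let $H_j$ be the normalized Hermite tensor of order $j$, so that
$$\langle H_j(z),H_j(z')\rangle=\sum_{|\alpha|=j}\mathrm h_\alpha(z)\mathrm h_\alpha(z').$$
The Hermite generating function gives
$$\mathbb E_\eta H_j\big(U\xi+(I-UU^\top)\eta\big)=U^{\otimes j}H_j(\xi).$$

By (a), a single label has the same law under both hypotheses. Put $\mathbf m_{b,j}=\mathbb E[H_j(\xi)\mid y=b]$. For an independent copy $U'$ of $U$, define
$$\phi_j=\sum_{b\in\{0,1\}}\mathbb P(y=b)\,\big\langle U^{\otimes j}\mathbf m_{b,j},\ U'^{\otimes j}\mathbf m_{b,j}\big\rangle.$$
The functions $\mathbb 1\{y=b\}\,\mathrm h_\alpha/\sqrt{\mathbb P(y=b)}$ form an orthonormal basis for one null sample. Expanding $F$ in products of these functions gives
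$$1+\mathrm{Adv}_\Lambda^2=\mathbb E_{U,U'}\sum_{j_1+\dots+j_M\le\Lambda}\ \prod_{i=1}^M\phi_{j_i}.\tag{12}$$

We have $\phi_0=1$. Properties (a) and (b) imply $\phi_j=0$ for $1\le j<k$.

Below, $C$ denotes constants independent of $d$, $M$ and $\Lambda$. Cramér's inequality $|\mathrm h_j(t)|\le1.09\,e^{t^2/4}$ and the boundedness of $\xi$ give $\|H_j(\xi)\|^2\le C^j$. Thus
$$|\phi_j|\le\big(C\|U^\top U'\|\big)^j.$$
Each entry of $U^\top U'$ is distributed as a coordinate of a uniform unit vector, so $\mathbb E\|U^\top U'\|^t\le(Ct/d)^{t/2}$.

A nonzero term in (12) of total degree $t$ has at most $t/k$ nonzero indices. There are at most $2^tM^{t/k}$ such terms. Consequently
$$\mathrm{Adv}_\Lambda^2\le\sum_{t=k}^{\Lambda}\Big(CM^{1/k}\sqrt{\Lambda/d}\Big)^t,$$
which tends to zero when $M=o((d/\Lambda)^{k/2})$. ∎

*Proof of Theorem 4.* The reduction is of the kind used by Daniely et al. (2013). Map an XOR sample to the indicator vector $x$ of $J$, and let $y\in\{0,1\}$ indicate that its sign is positive.

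Take $W=\zeta^\top/k$. If $J$ contains $j$ negative coordinates of $\zeta$, then $Wx=1-2j/k$ and
$$\mathbb E[y\mid x]=\frac12+\frac{(-1)^j}4.$$
The linear interpolation of these $k+1$ values has $k$ monotone pieces and Lipschitz constant $k/4$, so it belongs to $\mathcal F_{k,k}$. Lemma 5, with $\theta=1/2$ and $\tau=1/16$, turns the supposed learner into a test that contradicts the conjecture. ∎

## 5 Examples

**Example 1 (hidden signs).** Let $Y=zv+\eta$, where $v=w^\top x\in[-1,1]$. The noise $\eta$ is standard normal, the hidden sign $z$ equals $1$ with probability $p$, and $x,z,\eta$ are independent. Write $\Psi$ for the normal distribution function.

The label $\mathbb 1\{Y>0\}$ has the monotone link $1-p+(2p-1)\Psi(v)$, which is constant at $p=1/2$. The label $\mathbb 1\{|Y|>1\}$ has the link $\Psi(v-1)+\Psi(-v-1)$ for every $p$. This link has two monotone pieces and determines $|v|$. Theorem 2 learns it to fixed accuracy from $O(d\log d)$ samples under every input law, including in the balanced case.

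**Example 2 (a known link with a gap).** The link $f(v)=(1+4v^3-3v)/2$ has three monotone pieces. Its values at $-1,-\frac12,\frac12,1$ are $0,1,0,1$, so $\deg(f)=3$.

For a uniform index, $\mathrm{Cov}(f(v),v)=-1/10$, and a linear statistic detects the signal. For an index with the arcsine law, $f(v)$ is uncorrelated with both $v$ and $v^2$. By Theorems 2 and 3, the distribution-free exponent is $3/2$ in the low-degree sense, even when $f$ is known.

**Example 3 (several indices).** A monotone function of a quadratic polynomial in $v$ has threshold degree at most two, for any fixed $r$. Such links need $O(d\log d)$ samples.

In contrast, $f(v)=(1+\min\{v_1,v_2\})/2$ has infinite degree, by an argument of Minsky and Papert (1969). If the degree were finite, a limit of normalized separating polynomials would be nonzero, nonnegative on the positive quadrant, and nonpositive elsewhere in the square. It would contain the factor $v_1$ with odd multiplicity. It would then also change sign across $\{v_1=0,\ v_2<0\}$, which is impossible. Theorem 3 therefore applies to this link for every $k\ge3$.

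## 6 Concluding Remarks

We have shown that the threshold degree plays, for arbitrary inputs, the role that the generative exponent plays for Gaussian inputs. Links of degree $k$ can be learned in polynomial time from about $d^{\max\{1,k/2\}}$ samples. The exponent is tight against low-degree tests whenever the link is known only up to an output transformation. For piecewise monotone links it is tight against all efficient learners, conditionally on the noisy XOR conjecture.

Several questions remain. For a single, exactly known link of degree $k\ge4$, our general bounds place the exponent only between $3/2$ and $k/2$. The dependence on the accuracy is probably far from optimal, and each prediction requires solving semidefinite programs. It would also be useful to extend the result to inputs chosen adaptively from past outputs.

## References

Abascal, J., Guruswami, V., and Kothari, P. K. (2021). Strongly refuting all semi-random Boolean CSPs. *SODA*.

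Alekhnovich, M. (2003). More on average case vs approximation complexity. *FOCS*.

Allen, S. R., O'Donnell, R., and Witmer, D. (2015). How to refute a random CSP. *FOCS*.

Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.

Ben Arous, G., Gheissari, R., and Jagannath, A. (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 22.

Damian, A., Lee, J. D., and Bruna, J. (2025). The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv preprint.

Damian, A., Pillaud-Vivien, L., Lee, J. D., and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.

Daniely, A., Linial, N., and Shalev-Shwartz, S. (2013). More data speeds up training time in learning halfspaces over sparse vectors. *NeurIPS*.

Diakonikolas, I., Kane, D. M., and Ma, M. (2026). Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

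Diakonikolas, I., Kane, D. M., Pittas, T., and Zarifis, N. (2021). The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Feige, U. (2002). Relations between average case complexity and approximation complexity. *STOC*.

Globus-Harris, I., Harrison, D., Kearns, M., Roth, A., and Sorrell, J. (2023). Multicalibration as boosting for regression. *ICML*.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O., and Rothblum, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.

Hsieh, J.-T., Kothari, P. K., and Mohanty, S. (2023). A simple and sharper proof of the hypergraph Moore bound. *SODA*.

Joshi, N., Koubbi, H., Misiakiewicz, T., and Srebro, N. (2025). Learning single-index models via harmonic decomposition. arXiv preprint.

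Kakade, S. M., Kalai, A. T., Kanade, V., and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*.

Kalai, A. T. (2007). Learning nested halfspaces and uphill decision trees. *COLT*.

Kalai, A. T. and Sastry, R. (2009). The Isotron algorithm: High-dimensional isotonic regression. *COLT*.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12.

Klivans, A. R. and Servedio, R. A. (2004). Learning DNF in time $2^{\tilde O(n^{1/3})}$. *Journal of Computer and System Sciences*, 68.

Kothari, P. K. and Livni, R. (2018). Improper learning by refuting. *ITCS*.

Kunisky, D., Wein, A. S., and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Minsky, M. and Papert, S. (1969). *Perceptrons*. MIT Press.

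Oliveira, R. I. (2010). Sums of random Hermitian matrices and an inequality by Rudelson. *Electronic Communications in Probability*, 15.

Sherstov, A. A. (2011). The pattern matrix method. *SIAM Journal on Computing*, 40.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8.
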